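# Exact Integration Speeds Up the Learning of RKHS Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

An RKHS weighting is a random feature model $\Lambda\alpha(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]$ whose weight function lies in a reproducing kernel Hilbert space. Its features can sometimes be integrated exactly. We show that this gives a polynomial advantage in training. We assume a bounded kernel, a sub-Gaussian base predictor and a Lipschitz loss, and we work in a unit-cost oracle model with improper learners. Up to logarithms, the worst-case number of oracle calls needed for expected excess risk $\varepsilon$ over the unit ball is $\varepsilon^{-4}$ without the kernel, $\varepsilon^{-3}$ with the kernel, and $\varepsilon^{-2}$ with the kernel and exact integrals. The learner attaining the last two counts takes exponential time, so we also give two fast learners that use exact integrals. For convex losses, one takes total time $\tilde{\mathcal O}(\varepsilon^{-8/3})$, which is impossible without exact integrals. For smooth convex losses, the other takes time $\tilde{\mathcal O}(\varepsilon^{-2})$, which is optimal up to logarithms. No eigenvalue decay is assumed, and the model may be misspecified.

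## 1 Introduction

Kernel methods reach excess risk $\mathcal O(1/\sqrt m)$ from $m$ examples, at a cost that is typically at least quadratic in $m$. Random features were designed to lower this cost. For a general Lipschitz loss, however, the guarantee of Rahimi & Recht (2009) requires about $m$ features, so training remains quadratic.

Dubé, Marchand and LeBlanc introduced RKHS weightings, whose features can be computed in closed form, and asked whether this exactness brings an advantage. Their stochastic functional gradient descent (SFGD) also needs quadratic time to reach the $1/\sqrt m$ rate. They leave open whether there is a reason to prefer their model to random kitchen sinks.

We answer this question for the cost of training. Under the assumptions of Section 4.1, our contributions are:

- A learner for smooth convex losses with excess risk $\tilde{\mathcal O}(1/\sqrt m)$ and running time $\mathcal O(m\log m)$.
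- A learner with the same rate and running time $\tilde{\mathcal O}(m^{4/3})$ for all convex Lipschitz losses, including the hinge and absolute losses.
- Upper and lower bounds, matching up to logarithms, on the number of oracle calls needed for this rate with Lipschitz losses: $m^2$ without the kernel, $m^{3/2}$ with the kernel, and $m$ with exact integrals.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 constructs a hierarchy of features, which the algorithms of Section 5 use. Section 6 states the guarantees and Section 7 their limitations. The longer proofs are in Appendix A.

## 2 Basic notions

### 2.1 RKHS weightings

An **instantiation** $(\mathcal W,\phi,\mathcal K,p)$ consists of a parameter space, a base predictor $\phi:\mathcal W\times\mathcal X\to\mathbb R$, a kernel on $\mathcal W$ with separable RKHS $\mathcal H$, and a distribution on $\mathcal W$. All functions are measurable. Writing $\psi(x):=\mathbb E_w[\phi(w,x)\mathcal K(w,\cdot)]$, we have $\Lambda\alpha(x)=\langle\alpha,\psi(x)\rangle$. The **exact feature** at $u\in\mathcal W$ is
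$$\varphi(u,x):=\mathbb E_w[\mathcal K(u,w)\phi(w,x)]=\langle\mathcal K(u,\cdot),\psi(x)\rangle .$$
Examples are i.i.d. from a distribution $\mathcal D$. The risk of a predictor $h$ is $\mathcal L_{\mathcal D}(h):=\mathbb E\,\ell(h(x),y)$, and its **excess risk** is
$$\mathcal E(h):=\mathcal L_{\mathcal D}(h)-\inf_{\|\alpha\|\le1}\mathcal L_{\mathcal D}(\Lambda\alpha).$$
We write $\|\beta\|_A^2:=\langle\beta,A\beta\rangle$ and $(a\otimes b)\beta:=\langle b,\beta\rangle a$. The letters $C,c$ denote positive absolute constants, and $\tilde{\mathcal O}$ hides logarithmic factors.

### 2.2 Access and cost

A learner sees the training inputs only through oracle calls. There are three levels of access.

- With **kernel-free access**, it may draw an example and see its label, sample from $p$, and evaluate $\phi(w,x_i)$ for any $w$ and any example already drawn. It is not told $\mathcal K$. Random kitchen sinks work this way.
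- With **Monte Carlo access**, it also knows $\mathcal K$ and may evaluate it. This covers every method that approximates $\varphi$ by sampling or quadrature.
- With **exact access**, it may also evaluate $\varphi(u,x_i)$. SFGD works this way.

Calls may be adaptive and randomized, and the output may be any function on $\mathcal X$. **Time** counts oracle calls, evaluations of the loss or its derivative, and real arithmetic operations, including square roots. For the instantiations of Dubé et al. on $\mathbb R^n$, an evaluation of $\phi$, $\mathcal K$ or $\varphi$ takes $\mathcal O(n)$ operations.

## 3 Related work

### 3.1 The cost of learning with kernels

SFGD is related to the doubly stochastic gradients of Dai et al. (2014). Both take time quadratic in their number of iterations. For the well-specified square loss, $\tilde{\mathcal O}(\sqrt m)$ random features give the rate $1/\sqrt m$ (Rudi & Rosasco, 2017), in time $\tilde{\mathcal O}(m^{3/2})$ (Carratino et al., 2018).

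Nyström methods can be faster under eigenvalue decay (Rudi et al., 2017; Della Vecchia et al., 2021). Here they would need the implicit kernel $\langle\psi(x),\psi(x')\rangle$, a double integral that none of our oracles supplies.

Cesa-Bianchi et al. (2015) prove an $N^{-1/4}$ error lower bound for the absolute loss when $N$ entries of a kernel matrix are read. Hazan & Koren (2012) study regression when few attributes of each example are observed. Our kernel-free lower bounds are analogues of these results. The main new points are the separation between Monte Carlo and exact access, and the running times under exact access.

### 3.2 Variance reduction

Integrating an approximation exactly and sampling the residual is a classical idea. Oates et al. (2017) develop it for kernels. We fit the approximation by Kaczmarz iterations and use the cumulative error bound familiar from online regression (Cesa-Bianchi et al., 1996).

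Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008). It has been used for gradient estimation by, among others, Levy et al. (2020) and Hu et al. (2021). The usual variance bounds deteriorate for discontinuous integrands (Giles, 2023), such as the derivative of the hinge loss. Algorithm 2 addresses this difficulty. It uses the online Newton step (Hazan et al., 2007), the slab projection of Luo et al. (2016), and a constraint penalty in the style of Cutkosky & Orabona (2018).

## 4 Multilevel features

### 4.1 Assumptions

**Assumption 1 (A1).** $\mathcal K(w,w)\le1$ for all $w$, and $\mathbb E_w\exp(\phi(w,x)^2)\le e$ for all $x$.

**Assumption 2 (A2).** The loss is nonnegative and 1-Lipschitz in its first argument, and $\mathbb E\,\ell(0,y)<\infty$.

**Assumption 3 (A3).** The loss is convex in its first argument, with right derivative $\ell'$.

A1 holds if $|\phi|\le1$ and $\mathcal K(w,w)\le 1$. It implies $\mathbb E_w\phi(w,x)^2\le1$ and $\|\psi(x)\|\le1$.

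The constants are normalizations. If $\phi/b$ satisfies A1, the loss is $\rho$-Lipschitz and the ball has radius $B$, one applies our results to $\ell(bBz,y)/(\rho bB)$. The risk bounds are then multiplied by $\rho bB$.

After rescaling, A1 covers the instantiations RWSign and RWStumps of Dubé et al., and RWRelu on bounded inputs. Their two instantiations with an exponential kernel reduce to Gaussian ones. Indeed,
$$e^{\langle u,w\rangle/2\gamma^2}=v(u)v(w)e^{-\|u-w\|^2/4\gamma^2},\qquad v(w):=e^{\|w\|^2/4\gamma^2},$$
and $vp$ is a multiple of a Gaussian distribution in their parameter range.

### 4.2 Definition and accuracy

Sample $w_1,w_2,\dots$ independently from $p$. Put $k_t:=\mathcal K(w_t,\cdot)$ and $\mathcal H_d:=\operatorname{span}(k_1,\dots,k_d)$. Define
$$v_t:=k_t-\sum_{s<t}\mathcal K(w_t,w_s)v_s,\qquad
\psi_d(x):=\sum_{t=1}^d\Big[\Big(1-\frac td\Big)\varphi(w_t,x)+\frac{\phi(w_t,x)}d\Big]v_t. \tag{1}$$
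The vector $\psi_d(x)\in\mathcal H_d$ estimates $\psi(x)$. Its error has norm about $1/\sqrt d$, as for Monte Carlo. In each fixed direction, the error is only about $1/d$.

**Lemma 4.1.** *Assume A1. Fix $x$ and $\alpha$ with $\|\alpha\|\le1$.*

*(i) For every $d$, we have $\mathbb E\psi_d(x)=\psi(x)$ and*
$$\mathbb E\|\psi_d(x)-\psi(x)\|^2\le\frac1d,\qquad \mathbb E\langle\alpha,\psi_d(x)-\psi(x)\rangle^2\le\frac{1+\log d}{d^2}.$$

*(ii) Let $m\ge2$ and $\lambda:=C\log^2m\ge1$, with $C$ large enough. With probability at least $1-m^{-4}$, for all $d\le\sqrt m$,*
$$\|\psi_d(x)-\psi(x)\|\le\frac\lambda{\sqrt d},\qquad|\langle\alpha,\psi_d(x)-\psi(x)\rangle|\le\frac\lambda d. \tag{2}$$

*(iii) Part (ii) remains true if $\varphi(w_t,x)$ in the definition of $\psi_d$ is replaced by $d^{-2}\sum_{i\le d^2}\mathcal K(w_t,w_i')\phi(w_i',x)$, where the $w_i'$ are further independent draws from $p$.*

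The proof is in Appendix A.2.

We store elements of $\mathcal H_d$ by their coefficients on $k_1,\dots,k_d$.

**Lemma 4.2.** *Assume exact access. After $\mathcal O(d^2)$ preprocessing of $\beta\in\mathcal H_d$, each value $\langle\beta,\psi_{d'}(x)\rangle$ with $d'\le d$ takes time $\mathcal O(d')$. A linear combination of vectors $\psi_{d_i}(x_i)$ with $d_i\le d$ takes time $\mathcal O(d^2+\sum_id_i)$.*

*Proof.* The Gram matrix and the recursion in (1) give all the numbers $\langle\beta,v_t\rangle$ in time $\mathcal O(d^2)$. For a linear combination, add the coefficients on the $v_t$. One solve with a unit triangular matrix converts them to coefficients on the $k_t$. ∎

### 4.3 Clipped levels

Choose integers $d_0<\dots<d_J=\sqrt m$. Define
$$\zeta_0:=\frac{\psi_{d_0}}{2\lambda},\quad\delta_0:=1,\qquad\zeta_j:=\frac{\psi_{d_j}-\psi_{d_{j-1}}}{2\lambda},\quad\delta_j:=\frac1{d_{j-1}}\quad(j\ge1).$$
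Whenever (2) holds,
$$\|\zeta_j(x)\|^2\le\delta_j\quad\text{and}\quad|\langle\alpha,\zeta_j(x)\rangle|\le\delta_j\quad\text{for all }j. \tag{3}$$
For parameters $\beta_j\in\mathcal H_{d_j}$, put
$$u_j:=\langle\beta_j,\zeta_j(x)\rangle,\qquad c_j:=\max(-\delta_j,\min(\delta_j,u_j)),\qquad h_j:=c_0+\dots+c_j .$$
Algorithms 2 and 3 fit $h_J$ to the rescaled loss $\tilde\ell(z,y):=\ell(2\lambda z,y)/(2\lambda)$, which is still 1-Lipschitz. They output $2\lambda h_J$.

## 5 Learning the model

All three algorithms evaluate few features on most examples and many features on a few examples. Increasing $m$ by a constant factor, we may assume that it has the form each algorithm requires.

### 5.1 Multilevel stochastic functional gradient descent

Let $m=T^4$ with $T=2^J$. Define $g_{-1}:=0$ and
$$g_j(\beta;x,y):=\ell'(\langle\beta,\psi_{2^j}(x)\rangle,y)\,\psi_{2^j}(x).$$

> **Algorithm 1 (smooth convex losses).**
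>
> Run $T^2$ iterations of the universal stochastic gradient method of Rodomanov et al. (2024) on the unit ball of $\mathcal H_T$.
>
> To estimate a gradient, average $g_j-g_{j-1}$ over $T^2/2^j$ fresh examples for each $j=0,\dots,J$, and add these averages.
>
> Output $x\mapsto\langle\bar\beta,\psi_T(x)\rangle$, where $\bar\beta$ is the average iterate.

By Lemma 4.2, an iteration uses at most $2T^2$ examples and takes time $\mathcal O(T^2(J+1))$. The total time is $\mathcal O(m\log m)$. The output is the sum of an RKHS weighting and a random kitchen sinks model, each with at most $m^{1/4}$ terms.

### 5.2 A multilevel Newton method

Near a kink of the loss, a coarse prediction does not determine $\ell'$, and an occasional precise correction has large variance. We exploit the slack in the convexity inequality at those same points. Shifting the derivative slightly toward the midpoint of two nearby slopes creates enough slack to pay for the variance.

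Let $m=r^6$ with an integer $r\ge2$, and take $(d_0,d_1,d_2)=(r,r^2,r^3)$. For the current parameters and an example $(x,y)$, define
$$s:=\tilde\ell'(h_2,y),\qquad s_\pm:=\tilde\ell'(h_1\pm\delta_2,y),\qquad\bar s:=\frac{s_++s_-}2,$$
$$\tilde s:=\bar s+\Big(1-\frac1r\Big)(s-\bar s),\qquad s_j:=\tilde s+\operatorname{sign}(u_j)\mathbb 1[|u_j|>\delta_j]\quad(j=1,2).$$

> **Algorithm 2 (convex losses).**
>
> Set $\beta_0=\beta_1=\beta_2=0$ and $A=r^3I$ on $\mathcal H_r$. For $j=1,2$, let $\hat C_j$ be the average of $\zeta_j\otimes\zeta_j$ over $n_j=\lceil100\,\delta_j^{-1}\log r\rceil$ examples, and set $M_j=I+\delta_j^{-2}\hat C_j$.
>
> Repeat the following $m$ times. All the scalars defined above are computed from the parameters held at the start of the iteration.
>
> 1. Draw an example and $\xi\sim\mathrm{Bernoulli}(1/r)$. Set $\nu=(r-1)\xi(s-\bar s)$, computing $s$ only if $\xi=1$.
> 2. Project $\beta_0$, in the norm $\|\cdot\|_A$, onto $\{\beta:|\langle\beta,\zeta_0(x)\rangle|\le1\}$.
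> 3. Set $A\leftarrow A+\frac{\nu^2}{4r^2}\zeta_0\otimes\zeta_0$, and then $\beta_0\leftarrow\beta_0-(\bar s+\nu)A^{-1}\zeta_0$.
> 4. For $j=1,2$, with probability $\delta_j^2$, let $\hat g_j$ be the average of $s_j\zeta_j$ over $1/\delta_j$ fresh examples, and set $\beta_j\leftarrow\beta_j-r^{-3}\delta_j^{-2}M_j^{-1}\hat g_j$.
>
> Output $2\lambda h_2$ from the start of a uniformly random iteration.

We keep $\beta_0$ and $A^{-1}$ in an orthonormal basis of $\mathcal H_r$. The projection subtracts a multiple of $A^{-1}\zeta_0$, and $A^{-1}$ is updated by the Sherman–Morrison formula.

We apply $M_j^{-1}$ by the Woodbury formula. Preparing it takes time $\mathcal O(n_jd_j^2+n_j^2d_j+n_j^3)=\tilde{\mathcal O}(r^8)$, and each application takes time $\tilde{\mathcal O}(d_j^2)$. Lemma 4.2 gives the remaining costs.

| Operation | Probability per iteration | Time |
|---|---|---|
| Steps 1–3, apart from $s$ | $1$ | $\mathcal O(r^2)$ |
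| Computing $s$ | $r^{-1}$ | $\mathcal O(r^3)$ |
| Updating and preprocessing $\beta_1$ | $r^{-2}$ | $\tilde{\mathcal O}(r^4)$ |
| Updating and preprocessing $\beta_2$ | $r^{-4}$ | $\tilde{\mathcal O}(r^6)$ |

If one of the three random operations occurs more than twice its expected total number of times, the algorithm stops and outputs $0$. It therefore always uses $\mathcal O(m)$ examples and time $\tilde{\mathcal O}(r^8)=\tilde{\mathcal O}(m^{4/3})$.

### 5.3 Multilevel empirical risk minimization

Let $m=4^J$, $d_j=2^j$ and $h_{-1}:=0$. Let $\mathcal N_j$ be a $1/m$-net of the unit ball of $\mathcal H_{d_j}$ with at most $(3m)^{d_j}$ points.

> **Algorithm 3 (Lipschitz losses).**
>
> For $j=0,\dots,J$, draw a sample $\mathcal S_j$ of size $m/2^j$. Over $\beta_0\in\mathcal N_0,\dots,\beta_J\in\mathcal N_J$, minimize
> $$\sum_{j=0}^J\frac1{|\mathcal S_j|}\sum_{(x,y)\in\mathcal S_j}\big[\tilde\ell(h_j(x),y)-\tilde\ell(h_{j-1}(x),y)\big].$$
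> Output $2\lambda h_J$.

With exact access, each level and the Gram matrix take $\mathcal O(m)$ calls. With Monte Carlo access we use the features of Lemma 4.1(iii). Level $j$ then takes $\mathcal O(2^jm)$ calls, and the values $\mathcal K(w_t,w'_i)$ take $\mathcal O(m^{3/2})$ calls. The search over the nets takes exponential time.

## 6 Theoretical guarantees

### 6.1 Upper bounds

Each learner below uses $\mathcal O(m)$ examples, where $m\ge2$. Expectations are over all randomness.

**Theorem 6.1.** *Assume A1, A2 and A3, and that $\ell'$ is $L$-Lipschitz in its first argument. With exact access, Algorithm 1 runs in time $\mathcal O(m\log m)$, and its output $h$ satisfies*
$$\mathbb E\,\mathcal E(h)\le\frac{C(1+L)\log m}{\sqrt m}.$$

**Theorem 6.2.** *Assume A1, A2 and A3. With exact access, Algorithm 2 runs in time $\tilde{\mathcal O}(m^{4/3})$, and its output $h$ satisfies*
$$\mathbb E\,\mathcal E(h)\le\frac{C\log^3m}{\sqrt m}.$$

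**Theorem 6.3.** *Assume A1 and A2. Algorithm 3 makes $\mathcal O(m\log m)$ calls with exact access and $\mathcal O(m^{3/2})$ calls with Monte Carlo access. In both cases, its output $h$ satisfies*
$$\mathbb E\,\mathcal E(h)\le\frac{C\log^4m}{\sqrt m}.$$

The costs were established in Section 5. The risk bounds are proved in Appendices A.3–A.6.

Theorem 6.1 also covers the square loss with labels in $[-1,1]$. Extend the loss linearly beyond $|z-y|=2$, rescale it, and clip the output to $[-1,1]$.

### 6.2 Lower bounds

The Huber loss equals $t^2/2$ for $|t|\le1$ and $|t|-1/2$ otherwise, where $t=z-y$. It satisfies the hypotheses of Theorem 6.1 with $L=1$.

**Theorem 6.4.** *Consider a learner that makes at most $N\ge2$ calls. In each case below, there are a finite instantiation with $|\phi|\le1$ and $\mathcal K(w,w)\le1$, and a distribution satisfying A2, on which the expected excess risk is at least the stated quantity.*

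1. *Kernel-free access: $cN^{-1/4}$ for the absolute loss, and $cN^{-1/3}$ for the Huber loss.*
2. *Monte Carlo access: $c(N\log N)^{-1/3}$ for the absolute loss.*
3. *Exact access: $cN^{-1/2}$ for either loss.*

The proof is in Appendix A.7.

### 6.3 Comparison to other work

With kernel-free access, $\mathcal O(m^2)$ calls suffice, by the argument of Rahimi & Recht (2009). Minimize the empirical risk over the functions $\frac1m\sum_{t\le m}a_t\phi(w_t,\cdot)$ with $\sum_ta_t^2\le m$. The choice $a_t=\alpha(w_t)$ has expected approximation error at most $1/\sqrt m$, and the class has expected Rademacher complexity at most $1/\sqrt m$.

We obtain the following worst-case costs for expected excess risk $\varepsilon$.

| Access | Calls, Lipschitz loss | Time, convex Lipschitz loss | Time, smooth convex Lipschitz loss |
|---|---|---|---|
| Kernel-free | $\Theta(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-3})$ |
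| Monte Carlo | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Omega(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-2})$ |
| Exact | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde{\mathcal O}(\varepsilon^{-8/3})$ | $\tilde\Theta(\varepsilon^{-2})$ |

For comparison, Theorem 6.7 and Table 5 of Dubé et al. give time $\tilde{\mathcal O}(\varepsilon^{-4})$ for SFGD. Since $8/3<3$, the entire running time of Algorithm 2 is asymptotically smaller than the number of calls that any learner without exact integrals needs in the worst case.

## 7 Future and limitations

**Time for nonsmooth losses.** With exact access, the optimal time exponent for convex Lipschitz losses lies between $2$ and $8/3$. We have not determined it.

**Assumptions and outputs.** A1 is stronger than the second-moment assumption of Dubé et al. Our bounds scale with the sub-Gaussian constant, which can be much larger than their constant $\theta=\sup_x\|\psi(x)\|$. Our predictors combine exact and sampled features, with clipping in Algorithms 2 and 3, so they need not be RKHS weightings themselves.

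**Scope of the lower bounds.** They concern oracle access and worst-case instantiations. They do not exclude faster methods that use the structure of a particular instantiation.

## 8 Conclusion

In the oracle model, and up to logarithms, knowing the kernel of the weight function saves a factor $1/\varepsilon$ in the number of calls needed for a Lipschitz loss. Integrating exactly saves another. With exact integrals, training takes subquadratic time for convex Lipschitz losses, and nearly linear time when the loss is also smooth.

## A Proofs

### A.1 Results used

**Martingale concentration** (Pinelis, 1994). A sum of $d$ Hilbert-valued martingale differences, each of norm at most $b$, has norm at least $t$ with probability at most $2e^{-t^2/(2db^2)}$.

**Matrix Chernoff bound** (Tropp, 2012). Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with mean $I$ and $0\preceq X_i\preceq bI$. Then $\frac1n\sum_iX_i\succeq I/2$ with probability at least $1-de^{-n/(8b)}$.

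**Universal stochastic gradient method** (Rodomanov et al., 2024, Theorem 4.2). Let $F$ be convex with an $L_F$-Lipschitz gradient on a Euclidean unit ball. Suppose unbiased gradient estimates have variance at most $V$ on the ball. After $R$ iterations, the average iterate satisfies
$$\mathbb EF(\bar\beta)-\min F\le\frac{32L_F}R+8\sqrt{\frac VR}.$$
The method needs neither $L_F$ nor $V$. It uses one initial gradient estimate, and then one estimate and a constant number of vector operations per iteration.

### A.2 Proof of Lemma 4.1

We drop $x$ and write $\phi_t:=\phi(w_t,x)$. Let $\mathbb E_{t-1}$ denote expectation given $w_1,\dots,w_{t-1}$.

Set $R_0:=I$ and $R_t:=(I-k_t\otimes k_t)R_{t-1}$. These are contractions because $\|k_t\|\le1$. By induction,
$$v_t=R_{t-1}^*k_t,\qquad I-R_t=\sum_{s\le t}k_s\otimes v_s.$$
Since $\varphi(w_s,x)=\langle k_s,\psi\rangle$, Equation (1) becomes
$$\psi_d=\frac1d\sum_{t=1}^d\big[(I-R_{t-1})^*\psi+\phi_tv_t\big]=\psi+\frac1d\sum_{t=1}^dR_{t-1}^*(\phi_tk_t-\psi). \tag{4}$$
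Put $a_t:=\langle\alpha,v_t\rangle$. Then $\|R_t\alpha\|^2=\|R_{t-1}\alpha\|^2-(2-\|k_t\|^2)a_t^2$. Hence, for every draw,
$$\sum_ta_t^2\le1. \tag{5}$$

**(i)** The terms of the last sum in (4) are martingale differences with second moment at most $1$. This gives the first two claims.

Their inner products with $\alpha$ are $\phi_ta_t-\mathbb E_{t-1}[\phi_ta_t]$. By (5), Jensen's inequality and A1,
$$d^2\,\mathbb E\langle\alpha,\psi_d-\psi\rangle^2\le\mathbb E\sum_{t\le d}\phi_t^2a_t^2\le\mathbb E\max_{t\le d}\phi_t^2\le\log(ed).$$

**(ii)** Let $\bar\phi$ be $\phi$ clipped to $[-b,b]$, where $b:=C\sqrt{\log m}$. Put $\bar\psi:=\mathbb E_w[\bar\phi(w,x)\mathcal K(w,\cdot)]$.

By A1, $\phi_t=\bar\phi_t$ for all $t\le m$, except with probability $me^{1-b^2}$. By Cauchy–Schwarz, $\|\psi-\bar\psi\|\le e^{(1-b^2)/2}\le1/m$. Outside the exceptional event, $\psi_d-\psi$ is therefore within $1/m$ of
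$$\Delta_d:=\frac1d\sum_{t\le d}R^*_{t-1}(\bar\phi_tk_t-\bar\psi).$$
Martingale concentration gives $\mathbb P(\|\Delta_d\|\ge2bz/\sqrt d)\le2e^{-z^2/2}$.

For the scalar bound, let $Y_t:=\pm\bar\phi_ta_t/(2b)$, with one fixed sign. Then $|Y_t|\le1/2$ and $\sum_tY_t^2\le1/4$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E_{t-1}\exp(Y_t-\mathbb E_{t-1}Y_t-Y_t^2)\le(1+\mathbb E_{t-1}Y_t)\,e^{-\mathbb E_{t-1}Y_t}\le1.$$
Thus $\mathbb E\exp\sum_{t\le d}(Y_t-\mathbb E_{t-1}Y_t)\le e^{1/4}$, and
$$\mathbb P(|\langle\alpha,\Delta_d\rangle|\ge2bz/d)\le2e^{1/4-z}.$$
Take $z=C\log m$ and a union bound over $d$.

**(iii)** Let $\hat\psi:=d^{-2}\sum_{i\le d^2}\phi(w'_i,x)\mathcal K(w'_i,\cdot)$. By the first equality in (4), the replacement changes $\psi_d$ by $\frac1d\sum_t(I-R_{t-1})^*(\hat\psi-\psi)$. This has norm at most $2\|\hat\psi-\psi\|$. The same clipping and concentration bound give $\|\hat\psi-\psi\|\le2bz/d+1/m$ with the required probability. ∎

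### A.3 Proof of Theorem 6.1

Condition on the sampled features and put $F(\beta):=\mathbb E\,\ell(\langle\beta,\psi_T(x)\rangle,y)$. The gradient estimate is unbiased, because the expectations of its terms telescope.

Let $g:=\ell'(\langle\beta,\psi(x)\rangle,y)\psi(x)$. For $\|\beta\|\le1$ and $j\ge0$,
$$\|g_j-g\|\le\|\psi_{2^j}-\psi\|+L|\langle\beta,\psi_{2^j}-\psi\rangle|\,\|\psi\|\le(1+L)\|\psi_{2^j}-\psi\|.$$
Also $\|g_{-1}-g\|\le1$. Set $e_j:=\mathbb E_x\|\psi_{2^j}-\psi\|^2$ and $e_{-1}:=1$. Throughout the ball, the variance of the estimate is at most
$$V:=\frac{2(1+L)^2}{T^2}\sum_{j=0}^J2^j(e_j+e_{j-1}).$$
We may take $L_F:=L\,\mathbb E_x\|\psi_T\|^2$. Averaging over the features, Lemma 4.1(i) gives $\mathbb EV\le6(1+L)^2(J+1)/T^2$ and $\mathbb EL_F\le2L$. With $R=T^2$ iterations,
$$\mathbb E[F(\bar\beta)-\min F]\le\frac{64L+8(1+L)\sqrt{6(J+1)}}{T^2}.$$

Fix $\alpha$ with $\|\alpha\|\le1$. Its projection onto $\mathcal H_T$ is feasible and predicts $\langle\alpha,\psi_T(x)\rangle$. Expand the loss around $\Lambda\alpha(x)$. The linear term has mean zero by Lemma 4.1(i), so smoothness gives
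$$\mathbb E\min F\le\mathcal L_{\mathcal D}(\Lambda\alpha)+\frac{L(1+\log T)}{2T^2}.$$
Add the two bounds and use $T^2=\sqrt m$. ∎

### A.4 A reduction for Algorithms 2 and 3

Fix $\alpha$ with $\|\alpha\|\le1$. Given the sampled features, let $q$ be the probability that $x$ violates (2). By Lemma 4.1 and Fubini's theorem, $\mathbb Eq\le m^{-4}$. When $q<1$, let $\mathcal D'$ be $\mathcal D$ conditioned on (2).

Replacing $\mathcal D$ by $\mathcal D'$ for the $\mathcal O(m)$ training examples and one test example changes their joint law by $\mathcal O(mq)$ in total variation. The output and $\Lambda\alpha$ are bounded by $\mathcal O(\lambda)$, and so is the difference of their losses. The replacement therefore changes the expected difference by $\mathcal O(\lambda mq)$. This term also covers the case $q=1$, and its mean is $\mathcal O(\lambda m^{-3})$.

We may thus condition on the features and assume that (2) and (3) hold almost surely. Let $\alpha_j$ be the projection of $\alpha$ onto $\mathcal H_{d_j}$, and put
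$$u_j^*:=\langle\alpha_j,\zeta_j(x)\rangle,\qquad f:=\sum_ju_j^*.$$
By (2), $|2\lambda f-\Lambda\alpha|\le\lambda/\sqrt m$. It remains to bound $\mathbb E[\tilde\ell(h_J,y)-\tilde\ell(f,y)]$ and multiply by $2\lambda$.

### A.5 Proof of Theorem 6.2

Each of the three random operations has expected count at least $r^2$. By Chernoff's bound, the algorithm stops early with probability at most $3e^{-r^2/3}=\mathcal O(r^{-3})$. Since $h_2$ and $f$ are bounded by $2$, we may analyze it without this rule.

**Step 1: slack near a kink.** Fix an example and the current parameters, and suppress $y$. Write $h:=h_2$ and $\omega:=s_+-s_-\in[0,2]$. Since $|h-h_1|\le\delta_2$, we have $s_-\le s\le s_+$, so $|s-\bar s|\le\omega/2$.

The points $h_1\pm\delta_2$ lie within $2\delta_2$ of $h$. Convexity at these points and the Lipschitz property give
$$\tilde\ell(f)\ge\tilde\ell(h)+s_\pm(f-h)-4\delta_2 .$$
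The larger of the two right-hand sides yields
$$\tilde\ell(h)-\tilde\ell(f)\le\bar s(h-f)-\frac\omega2|h-f|+4\delta_2 .$$
We also have $\tilde\ell(h)-\tilde\ell(f)\le s(h-f)$. Combining these inequalities with weights $1/r$ and $1-1/r$,
$$\tilde\ell(h)-\tilde\ell(f)\le\tilde s(h-f)-\frac\omega{2r}|h-f|+\frac4{r^3}. \tag{6}$$

Let $z:=c_0-u_0^*$. By (3), $|h-f|\le4$ and $|h-f-z|\le3/r$. Hence
$$|h-f|\ge\frac{(h-f)^2}4\ge\frac{z^2}8-\frac9{4r^2}.$$
For $j=1,2$, we have $\tilde s(c_j-u_j^*)\le s_j(u_j-u_j^*)$. This is an equality if $|u_j|\le\delta_j$. Otherwise it follows from
$$\tilde s(c_j-u_j)\le|u_j|-\delta_j\le\operatorname{sign}(u_j)(u_j-u_j^*).$$
Substituting into (6),
$$\tilde\ell(h)-\tilde\ell(f)\le\Big(\tilde sz-\frac{\omega z^2}{16r}\Big)+\sum_{j=1}^2\langle s_j\zeta_j,\beta_j-\alpha_j\rangle+\frac7{r^3}. \tag{7}$$

**Step 2: level 0.** Let $A_{t-1}$ and $A_t$ be the values of $A$ before and after iteration $t$. Let $\Phi_t:=\|\beta_0-\alpha_0\|_{A_t}^2$, evaluated after that iteration. Then $\Phi_0\le r^3$.

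By (3), the slab contains $\alpha_0$, so the projection does not increase the $A_{t-1}$-distance to $\alpha_0$. After the projection, $\langle\beta_0-\alpha_0,\zeta_0\rangle=z$. Expanding the square gives
$$\Phi_t\le\Phi_{t-1}+\frac{\nu^2z^2}{4r^2}-2(\bar s+\nu)z+(\bar s+\nu)^2\|\zeta_0\|^2_{A_t^{-1}} .$$
The last term is at most $2r^{-3}+2\nu^2\|\zeta_0\|^2_{A_t^{-1}}$. By the matrix determinant lemma,
$$\frac{\nu^2}{4r^2}\|\zeta_0\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Since $|\nu|\le r$ and $\dim\mathcal H_r\le r$, these logarithms sum to at most $r\log(1+r^3/4)\le3r\log r$. Summing over the $r^6$ iterations,
$$\sum_t\Big[(\bar s+\nu)z-\frac{\nu^2z^2}{8r^2}\Big]\le\frac32r^3+12r^3\log r.$$
Averaging over $\xi$ gives $\mathbb E_\xi[\bar s+\nu]=\tilde s$ and $\mathbb E_\xi\nu^2\le r\omega^2/4\le r\omega/2$. Therefore
$$\mathbb E\sum_t\Big(\tilde sz-\frac{\omega z^2}{16r}\Big)\le\frac32r^3+12r^3\log r. \tag{8}$$

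**Step 3: levels 1 and 2.** Let $C_j:=\mathbb E[\zeta_j\otimes\zeta_j]$. The operators
$$(C_j+\delta_j^2I)^{-1/2}(\zeta_j\otimes\zeta_j+\delta_j^2I)(C_j+\delta_j^2I)^{-1/2}$$
have mean $I$ and norm at most $2/\delta_j$. By the matrix Chernoff bound, $C_j\preceq2\delta_j^2M_j$ except with probability $r^{-3}$. Failure contributes $\mathcal O(r^{-3})$ to the risk, so we condition on success for both levels. By (3), $\|\alpha_j\|^2_{M_j}\le2$.

Given the past, let $G_j:=\mathbb E_{(x,y)}[s_j\zeta_j]$. Since $|s_j|\le2$, Cauchy–Schwarz gives $\langle G_j,\beta\rangle^2\le4\langle\beta,C_j\beta\rangle$ for all $\beta$. Thus $\|G_j\|^2_{M_j^{-1}}\le8\delta_j^2$.

The batch has $1/\delta_j$ examples, and $\|s_j\zeta_j\|^2_{M_j^{-1}}\le4\delta_j$. Hence $\mathbb E\|\hat g_j\|^2_{M_j^{-1}}\le12\delta_j^2$.

Step 4 of the algorithm therefore uses a gradient estimate, equal to $\delta_j^{-2}\hat g_j$ or to $0$, with mean $G_j$ and expected squared $M_j^{-1}$-norm at most $12$. With step size $r^{-3}$, expanding $\|\beta_j-\alpha_j\|^2_{M_j}$ and telescoping gives
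$$\mathbb E\sum_t\langle G_j,\beta_j-\alpha_j\rangle\le\frac{r^3}2\|\alpha_j\|^2_{M_j}+6r^{-3}m\le7r^3. \tag{9}$$

**Step 4: conclusion.** Sum (7) over the iterations, using the example drawn in step 1 of each. That example is independent of the current parameters. By (8) and (9), a uniformly random iterate satisfies
$$\mathbb E[\tilde\ell(h_2,y)-\tilde\ell(f,y)]\le Cr^{-3}\log r .$$
Appendix A.4 completes the proof. ∎

### A.6 Proof of Theorem 6.3

The function $\tilde\ell(h_j,y)-\tilde\ell(h_{j-1},y)$ is bounded in absolute value by $\delta_j\le2^{1-j}$. It depends only on $\beta_0,\dots,\beta_j$, for which there are at most $Q_j:=(3m)^{2^{j+1}}$ choices.

By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected largest deviation of its average on $\mathcal S_j$ from its mean is at most
$$2^{1-j}\sqrt{\frac{2\log(2Q_j)}{m/2^j}}\le C\sqrt{\frac{\log m}m}.$$
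The means telescope to $\mathbb E[\tilde\ell(h_J,y)-\tilde\ell(0,y)]$. In expectation, the risk of the minimizer is therefore within $2C(J+1)\sqrt{\log m/m}$ of the best risk over the nets.

Choose $\beta_j\in\mathcal N_j$ within $1/m$ of $\alpha_j$. By (3), the resulting predictor satisfies $|h_J-f|\le(J+1)/m$. Appendix A.4 completes the proof, under either type of access. ∎

### A.7 Proof of Theorem 6.4

Let $d\ge32$. By the Gilbert–Varshamov bound, there is a set $\Sigma\subset\{\pm1\}^d$ of size at least $e^{d/8}$ with pairwise Hamming distances at least $d/4$. Draw $\sigma$ uniformly from $\Sigma$, and put $S_\sigma(x):=\langle\sigma,x\rangle/\sqrt d$.

We bound the excess risk on average over $\sigma$, which suffices. Let $\mathcal I$ be the mutual information between $\sigma$ and the learner's transcript, including its random seed.

**Lemma A.1.** *Suppose $\mathcal I\le d/32$. For any function $g$ determined by the transcript, and an independent uniform $x\in\{\pm1\}^d$,*
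$$\mathbb E\min(|g(x)-S_\sigma(x)|,1)^2\ge\frac1{200}.$$

*Proof.* For distinct $\sigma,\sigma'\in\Sigma$, the Rademacher sum $Z:=S_\sigma-S_{\sigma'}$ satisfies $\mathbb EZ^2\ge1$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|Z|\ge1/2)\ge3/16$.

The functions $S_\sigma$ are thus $\sqrt{3/64}$-separated in the metric $(\mathbb E_x\min(|g-g'|,1)^2)^{1/2}$. By Fano's inequality, the one nearest to $g$ is wrong with probability at least $1-(d/32+\log2)/(d/8)\ge1/2$. In that case, the squared distance from $g$ to $S_\sigma$ is at least $3/256$. ∎

We bound $\mathcal I$ by the average KL divergence from the law of the transcript to a reference law that does not depend on $\sigma$.

**Parts 1 and 3.** Let $p$ be uniform on $\mathcal W=\{1,\dots,d\}$. Let $x$ be uniform on $\{\pm1\}^d$, and $\phi(i,x):=x_i$.

- For part 1, take $\mathcal K(i,j):=\sigma_i\sigma_j$, $\alpha:=\sigma$ and $a:=d^{-1/2}$. The learner is not told $\mathcal K$.
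- For part 3, take $\mathcal K(i,j):=\mathbb 1[i=j]$, $\alpha:=\sigma/\sqrt d$ and $a:=1/d$. Then $\varphi(i,x)=x_i/d$.

In both cases $\|\alpha\|=1$, $\Lambda\alpha=aS_\sigma$, and a call reveals at most one coordinate of one input.

Set $y:=aS_\sigma(x)+b\eta$, where $\eta$ is independent with density $e^{-|\eta|}/2$. Take $b:=a$ for the absolute loss and $b:=1$ for the Huber loss.

The law of a label does not depend on $\sigma$. Flipping one coordinate of $x$ changes the conditional density of $y$ by a factor of at most $e^{2\mu}$, where $\mu:=a/(b\sqrt d)$. Given $\sigma$ and the transcript so far, an unseen coordinate therefore has mean at most $\tanh\mu\le\mu$ in absolute value. Its KL divergence from a fair sign is at most $\mu^2$.

Take the reference law that answers unseen coordinates by fair signs. The chain rule gives
$$\mathcal I\le\frac{Na^2}{b^2d}.$$

The function $\Gamma(t):=\mathbb E[\ell(t,b\eta)-\ell(0,b\eta)]$ is even and convex. On $[-b,b]$:

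- for the absolute loss, $\Gamma''(t)=e^{-|t|/b}/b\ge1/(3b)$;
- for the Huber loss, $\Gamma''(t)=\mathbb P(|t-\eta|\le1)\ge1/3$.

So $\Gamma(t)\ge\min(|t|,b)^2/(6b)$ in both cases, and $\mathcal E(h)\ge\mathbb E_x\Gamma(h-aS_\sigma)$. Since $a\le b$, Lemma A.1 with $g=h/a$ gives
$$\mathbb E\,\mathcal E(h)\ge\frac{a^2}{1200\,b}\qquad\text{whenever}\qquad N\le\frac{b^2d^2}{32a^2}.$$
Choose the least admissible $d\ge32$. For the absolute loss it is of order $N^{1/2}$. For the Huber loss it is of order $N^{1/3}$ in part 1 and $N^{1/4}$ in part 3. This gives the four bounds.

**Part 2.** We hide a signal of size $1/d$ behind an integral that is expensive to estimate.

Let $\mathcal W$ be the disjoint union of a block of size $d$ and a block of size $d^4$. The distribution $p$ gives each block mass $1/2$, spread uniformly. The kernel is the identity on the first block, the constant $1$ on the second, and $0$ between blocks. An input $x=(x',x'')$ is a sign vector indexed by the two blocks, and $\phi(w,x):=x_w$.

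Let $\alpha$ equal $\sigma/(2\sqrt d)$ on the first block and $1/2$ on the second. Then $\|\alpha\|^2=1/2$ and
$$\Lambda\alpha(x)=\frac14\Big(\frac{S_\sigma(x')}d+\overline{x''}\Big),$$
where $\overline{x''}$ is the average of the coordinates of $x''$.

To generate an example, draw $x'$ uniformly and, independently, $v$ uniformly from $[-1/2,1/2]$. Set $y:=v/4$ and $t:=v-S_\sigma(x')/d$, so that $|t-v|\le d^{-1/2}\le1/4$. The coordinates of $x''$ are independent signs with mean $t$. Then
$$\mathcal L_{\mathcal D}(\Lambda\alpha)=\tfrac14\,\mathbb E|\overline{x''}-t|\le\frac1{4d^2}.$$

Reveal $(x',v)$ to the learner whenever it draws an example. The law of this pair does not depend on $\sigma$. As reference law, answer each unseen coordinate of $x''$ by a sign with mean $v$. The KL divergence of one answer is at most
$$\frac{(t-v)^2}{1-v^2}\le\frac{4S_\sigma(x')^2}{3d^2}.$$
At most $N$ examples are drawn, and $\mathbb Ee^{S_\sigma^2/4}\le\sqrt2$. By the chain rule and Jensen's inequality,
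$$\mathcal I\le\frac{4N}{3d^2}\,\mathbb E\max_{i\le N}S_\sigma(x_i')^2\le\frac{6N\log(2N)}{d^2}.$$
Choose the least $d\ge800$ with $d^3\ge192N\log(2N)$. Then $\mathcal I\le d/32$.

For every $\sigma$ and $x'$, the event $|t|\le1/4$ has conditional probability $1/2$, and on that event $t$ is uniform. Consequently, for a given output $h$, the function
$$g(x'):=d\;\mathbb E\big[4h(x',x'')-t\;\big|\;x',\,|t|\le1/4\big]$$
does not depend on $\sigma$. Since $4y=t+S_\sigma(x')/d$, Jensen's inequality gives
$$\mathcal L_{\mathcal D}(h)\ge\frac1{8d}\,\mathbb E_{x'}|g(x')-S_\sigma(x')| .$$
By Lemma A.1,
$$\mathbb E\,\mathcal E(h)\ge\frac1{1600\,d}-\frac1{4d^2}\ge\frac1{3200\,d}\ge c\,(N\log N)^{-1/3}.\qquad∎$$
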